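# The worst-case complexity of descent-direction methods for nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Line search methods for multiobjective optimization, including globalized Newton methods, move along directions of descent for all objectives. We determine the worst-case cost of this requirement. Consider sequences that stay in the initial level set and whose steps have slope at most $\tau\ge0$ for every objective. Suppose that the objectives are continuously differentiable, are $\ell$-weakly convex, and cannot all be decreased by more than $\Delta$. We prove that the number of steps needed to reach an $\varepsilon$-Pareto critical point is, in the worst case, exactly $\lceil \ell\Delta/(2\varepsilon(\varepsilon+\tau))\rceil$. The lower bound holds even if the problem is completely known in advance. For Lipschitz continuous Hessians, a Newton-type method attains it up to a factor $1+o(1)$ when $\varepsilon\to0$ and $\tau=o(\sqrt\varepsilon)$. For small $\varepsilon$ and $\tau$, the order of the lower bound persists when the objectives and all their derivatives are bounded independently of $\varepsilon$. Two objectives in three variables suffice for monotone and average-type nonmonotone line searches, and three objectives or logarithmically many variables suffice in general. Hence, unlike in the scalar case, no choice of descent directions improves on the $O(\varepsilon^{-2})$ complexity of steepest descent while staying in the initial level set.

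**Keywords:** Multiple objective programming, Newton method, descent directions, worst-case complexity, lower bounds

**AMS subject classifications:** 49M15, 65K05, 90C26, 90C29, 90C60

## 1 Introduction

In multiobjective optimization, several functions are minimized at once, and one usually seeks a Pareto critical point that is no worse than the starting point in any objective. The standard approach, introduced by Fliege and Svaiter [6], computes a direction along which all objectives decrease to first order and performs a line search on it. The Newton [5], conjugate gradient [13] and quasi-Newton [17] methods follow this pattern, as do their nonmonotone versions [15].

Gonçalves, Lima and Prudente [9] brought the Newton method to nonconvex problems. They proved global convergence for a general algorithm whose directions are arbitrary, apart from two safeguards. They then obtained suitable Newton-type directions by adding multiples of the identity to the Hessians. Their rates of convergence require local convexity. This leaves a basic question: on nonconvex problems, can any choice of directions within such a framework have a better complexity than steepest descent?

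Steepest descent finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations [7], and the same order is known for wider classes of directions [12]. For one objective with Lipschitz continuous Hessian, line search Newton methods need only $O(\varepsilon^{-3/2})$ iterations [19]. So does cubic regularization [16], whose step $s$ never points uphill, since otherwise $-s$ would give a smaller model value. For several objectives, the order $\varepsilon^{-3/2}$ has been attained by regularization methods [1, 8], but their steps need not be descent directions.

We show that the answer to the question is negative, and we compute the exact cost. We allow each step to have slope at most $\tau\ge0$ for every objective, so that descent-direction methods correspond to $\tau=0$. The only other requirement is that the iterates stay in the initial level set. For $\ell$-weakly convex objectives that cannot all be decreased by more than $\Delta$, the worst-case number of steps is exactly
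$$\left\lceil \frac{\ell\Delta}{2\varepsilon(\varepsilon+\tau)}\right\rceil$$
(Theorem 5). The lower bound concerns all sequences with these two properties, however they are computed. With Lipschitz continuous Hessians, a Newton-type method attains the bound asymptotically, including its constant, if $\tau=o(\sqrt\varepsilon)$ (Theorem 6). For $\tau=0$, adding a suitable multiple of the identity to the Hessians already gives the optimal order (Proposition 7).

The problems that give the exact constant have large gradients. We therefore also construct problems whose objectives and derivatives of all orders are bounded independently of $\varepsilon$, and which require $\Omega(1/(\varepsilon(\varepsilon+\tau)))$ steps for small $\varepsilon$ and $\tau$ (Theorem 8). One of them has two objectives and three variables, and applies to every instance of the general algorithm of [9]. It also follows that a method with complexity $O(\varepsilon^{-3/2})$ that stays in the initial level set must sometimes move *uphill* for some objective, with slope at least of order $\sqrt\varepsilon$.

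The closest lower bounds that we know are of a different nature. Cartis, Gould and Toint [3] showed that particular scalar methods, including Newton's, can be as slow as steepest descent. Carmon, Duchi, Hinder and Sidford [2] proved that $\Omega(\varepsilon^{-(p+1)/p})$ oracle calls are needed when the $p$th derivative is Lipschitz continuous. Sampaio [20] transferred the case $p=1$ to first-order multiobjective methods. Hamaguchi, Marumo and Takeda [10] obtained $\Omega(\varepsilon^{-2})$ oracle bounds for constrained scalar problems with quadratic objectives. These oracle bounds hide information from the algorithm in spaces of high dimension. Ours hide nothing, and rest on the error made by a straight step along a curved level set. This is the mechanism of the Maratos effect [14], which we make accumulate along a long valley. Long valleys appear in lower bounds at least since Vavasis [22].

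Section 2 contains definitions and two elementary lemmas. Section 3 presents a general algorithm, and section 4 proves that its bound is exact. Section 5 studies Newton-type methods. Section 6 treats uniformly smooth problems, and section 7 contains final remarks.

## 2 Preliminaries

We consider the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm or an induced operator norm, and $\Lambda$ is the unit simplex of $\mathbb R^m$. We identify $\mathbb C$ with $\mathbb R^2$. The initial level set is $\mathcal L:=\{x\mid F(x)\le F(x^0)\}$. Define
$$f(x,d):=\max_j\langle\nabla F_j(x),d\rangle,\qquad 
\mu(x):=\min_{\lambda\in\Lambda}\Big\|\sum_j\lambda_j\nabla F_j(x)\Big\|=\max_{\|d\|\le1}\,[-f(x,d)].\tag{2}$$
The last equality follows from the minimax theorem. The number $\mu(x)$ is the length of the steepest descent direction [9, Lemma 3]. A point is *$\varepsilon$-critical* if $\mu(x)\le\varepsilon$.

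**Definition.** Let $\tau\ge0$. A sequence $x^0,\dots,x^N$, with steps $s^k:=x^{k+1}-x^k$, is a *$\tau$-path* if
$$f(x^k,s^k)\le\tau\|s^k\|\quad\text{and}\quad x^{k+1}\in\mathcal L,\qquad k=0,\dots,N-1.\tag{3}$$
We denote by $N_\tau(F,x^0,\varepsilon)$ the least number of steps of a $\tau$-path from $x^0$ to an $\varepsilon$-critical point.

Given $\eta\in[0,1[$, set $C^0:=F(x^0)$, $q_0:=1$ and
$$q_{k+1}:=\eta q_k+1,\qquad C^{k+1}:=\frac{\eta q_kC^k+F(x^{k+1})}{q_{k+1}}.$$
These are the averages of Zhang and Hager [23]. A path is *$\eta$-monotone* if $F(x^{k+1})\le C^k$ for all $k$. For $\eta=0$ it is simply called *monotone*.

Descent directions combined with Armijo, Wolfe, max-type or average-type line searches generate $0$-paths. In particular, all three algorithms of [9] generate $\eta$-monotone $0$-paths.

For $\ell,\Delta>0$, we use the following assumptions.

**(A1)** Each $F_j$ is $\ell$-weakly convex, i.e., $F_j(x+s)\ge F_j(x)+\langle\nabla F_j(x),s\rangle-\frac\ell2\|s\|^2$ for all $x,s$.

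**(A2)** $\min_j[F_j(x^0)-F_j(x)]\le\Delta$ for all $x$.

Assumption (A1) holds if the gradients are $\ell$-Lipschitz continuous. Assumption (A2) bounds the merit function of [21] at $x^0$, and holds if $F_j(x^0)-\inf F_j\le\Delta$ for some $j$.

**Lemma 1.** *Let $u_1,\dots,u_N\ge0$ satisfy $\sum_ku_k\ge Y>0$ and $\sum_ku_k^2\le A+B\sum_ku_k$, where $A>0$ and $B\ge0$. Then $N\ge Y^2/(A+BY)$.*

*Proof.* Let $S:=\sum_ku_k$. The Cauchy–Schwarz inequality gives $N\ge S^2/(A+BS)$, and the right-hand side increases with $S$. □

**Lemma 2.** *If an $\eta$-monotone path satisfies $F_1(x^k)\ge F_1(x^0)-\delta$ for all $k$, then*
$$\sum_k\max\{0,F_1(x^k)-F_1(x^{k+1})\}\le\frac{\delta}{1-\eta}.$$

*Proof.* The vector $C^{k+1}$ is a convex combination of $C^k$ and $F(x^{k+1})$. Hence $F(x^{k+1})\le C^{k+1}\le C^k$. Since $q_{k+1}\le1/(1-\eta)$,
$$F_1(x^k)-F_1(x^{k+1})\le C_1^k-F_1(x^{k+1})=q_{k+1}(C_1^k-C_1^{k+1})\le\frac{C_1^k-C_1^{k+1}}{1-\eta}.$$
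The right-hand side is nonnegative and telescopes, and $C_1^N\ge F_1(x^N)\ge C_1^0-\delta$. □

## 3 A General Algorithm with Controlled Slopes

The following algorithm minimizes models of the objectives on a ball, with a penalty proportional to the length of the step. This penalty is the one underlying Ekeland's principle [4].

**Algorithm 1.**

**Step 0.** Let $x^0\in\mathbb R^n$, $\varepsilon>0$ and $\tau\ge0$ be given. Choose $r>0$ and $\nu\in[0,\varepsilon/2[$ such that
$$\ell r/2+2\nu\le\varepsilon+\tau.\tag{4}$$
Set $k\leftarrow0$.

**Step 1.** If $\mu(x^k)\le\varepsilon$, then **stop**.

**Step 2.** Choose continuously differentiable models $M_1,\dots,M_m$ such that $M_j(0)=0$ and
$$\|\nabla M_j(s)-\nabla F_j(x^k+s)\|\le\nu\quad\text{whenever }\|s\|\le r.\tag{5}$$

**Step 3.** Find $s^k$ such that $\|s^k\|\le r$,
$$\max_jM_j(s^k)+(\varepsilon-\nu)\|s^k\|\le0,\tag{6}$$
and either $\|s^k\|=r$ or $\min_{\lambda\in\Lambda}\|\sum_j\lambda_j\nabla M_j(s^k)\|\le\varepsilon-\nu$.

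**Step 4.** Set $x^{k+1}=x^k+s^k$ and $k\leftarrow k+1$, and go to Step 1.

The exact models $M_j(s)=F_j(x^k+s)-F_j(x^k)$ always satisfy (5). Taylor models are considered in section 5.

**Theorem 3.** *Under (A1) and (A2), Algorithm 1 is well defined, generates a monotone $\tau$-path, and stops after at most $\lceil\Delta/((\varepsilon-2\nu)r)\rceil$ steps.*

*Proof.* Let $s$ minimize the left-hand side of (6) on the ball of radius $r$. Comparison with $0$ gives (6). If $\|s\|<r$, then first-order optimality implies
$$\max_j\langle\nabla M_j(s),d\rangle+(\varepsilon-\nu)\|d\|\ge0\quad\text{for all }d.$$
By the identity in (2), applied to the models, the last condition of Step 3 holds. Thus the algorithm is well defined.

Integrating (5) along the step and using (6), we obtain
$$F_j(x^{k+1})-F_j(x^k)\le M_j(s^k)+\nu\|s^k\|\le-(\varepsilon-2\nu)\|s^k\|.\tag{7}$$
Hence the path is monotone. By (A1), (7) and (4),
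$$\langle\nabla F_j(x^k),s^k\rangle\le(\ell r/2+2\nu-\varepsilon)\|s^k\|\le\tau\|s^k\|,$$
so it is a $\tau$-path.

If $\|s^k\|<r$, then Step 3 and (5) give $\mu(x^{k+1})\le\varepsilon$. Suppose that none of $x^0,\dots,x^K$ is $\varepsilon$-critical. Then the first $K$ steps have length $r$, and every objective has decreased by at least $K(\varepsilon-2\nu)r$. Since $\mu(x^K)>0$, all objectives can be decreased further. Therefore (A2) gives $K(\varepsilon-2\nu)r<\Delta$, which proves the bound. □

## 4 The Exact Worst-Case Number of Steps

Throughout the rest of the paper, let
$$Q:=\frac{\ell\Delta}{2\varepsilon(\varepsilon+\tau)}.$$

Our first hard problem has a concave objective and a convex one, and their level curves nearly coincide. The concave objective loses a quadratic amount at each step. It cannot lose much in total, because the convex objective would then exceed its initial value.

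**Lemma 4.** *Let $\ell,\Delta,\varepsilon>0$, $\tau\ge0$ and $\theta\in\,]0,1[$. There is an infinitely differentiable $F:\mathbb R^2\to\mathbb R^2$ that satisfies (A1) and (A2) with $x^0=0$, has a compact level set $\mathcal L$, and satisfies*
$$N_\tau(F,0,\varepsilon)\ge\theta^3Q.$$
*Moreover, $\|\nabla^qF_j\|\le c_{q,\theta}\,\varepsilon^q\Delta^{1-q}$ for all $q\ge3$, where $c_{q,\theta}$ depends only on $q$ and $\theta$.*

*Proof.* Choose a smooth convex $G:\mathbb R\to\mathbb R$, depending only on $\theta$, such that
$$G(0)=0,\qquad G'=-\theta^{-1/2}\text{ on }]-\infty,\theta],\qquad G'=1\text{ near }+\infty,\qquad G\ge-1.$$
This is possible because $G(\theta)=-\sqrt\theta>-1$. Set $g(y):=\Delta G(\varepsilon y/\Delta)$ and $Y:=\theta\Delta/\varepsilon$. For a large $a>0$, to be specified, define
$$F_1(u,y):=au-\frac\ell2y^2,\qquad F_2(u,y):=\frac{g(y)-\theta F_1(u,y)}{1-\theta}.$$
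The function $F_1$ is $\ell$-weakly convex and $F_2$ is convex, so (A1) holds. Since $F(0)=0$ and $\theta F_1+(1-\theta)F_2=g\ge-\Delta$, (A2) holds. The derivative bounds follow from the definition of $g$, since $G''$ has compact support.

On $\mathcal L$ we have $g\le\theta F_1\le0$. Consequently,
$$-\Delta/\theta\le F_1\le0,\qquad 0\le y\le Y',\qquad |u|\le U/a,\tag{8}$$
where $[0,Y']=\{g\le0\}$ and $U:=\Delta/\theta+\ell Y'^2/2$ do not depend on $a$. In particular, $\mathcal L$ is compact.

For $y\in[0,Y]$, let $d:=((\ell y+g'(y))/a,\,1)$. Then
$$\langle\nabla F_1,d\rangle=\langle\nabla F_2,d\rangle=g'(y)=-\varepsilon\theta^{-1/2}.$$
Take $a$ so large that $\|d\|<\theta^{-1/2}$ for all $y\in[0,Y]$, and that $2UQ/a\le(1-\theta)\Delta/\varepsilon$. By (2), every $\varepsilon$-critical point of $\mathcal L$ then has $y>Y$.

Consider a $\tau$-path with $N$ steps that ends at such a point. We may assume that $N\le Q$. Let $t_k$ be the second coordinate of $s^k$, so that $\sum_k|t_k|\ge Y$. By (8), $\|s^k\|\le|t_k|+2U/a$. Since $F_1$ is quadratic,
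$$\frac\ell2t_k^2=F_1(x^k)-F_1(x^{k+1})+\langle\nabla F_1(x^k),s^k\rangle\le F_1(x^k)-F_1(x^{k+1})+\tau|t_k|+\frac{2\tau U}{a}.$$
Summing and using (8) and the choice of $a$, we get
$$\frac\ell2\sum_kt_k^2\le\frac\Delta\theta+\frac{\tau(1-\theta)\Delta}{\varepsilon}+\tau\sum_k|t_k|.$$
Lemma 1 now yields
$$N\ge\frac{\ell Y^2}{2(\Delta/\theta+\tau\Delta/\varepsilon)}=\frac{\theta^3\ell\Delta}{2\varepsilon(\varepsilon+\theta\tau)}\ge\theta^3Q.\qquad\square$$

**Theorem 5.** *For all $\ell,\Delta,\varepsilon>0$ and $\tau\ge0$,*
$$\max N_\tau(F,x^0,\varepsilon)=\left\lceil\frac{\ell\Delta}{2\varepsilon(\varepsilon+\tau)}\right\rceil,$$
*where the maximum is over all $m$, $n$ and all pairs $(F,x^0)$ satisfying (A1) and (A2). It is attained by an infinitely differentiable problem with $m=n=2$ and a compact level set. The value is unchanged if only monotone paths are allowed.*

*Proof.* Apply Theorem 3 with exact models, $\nu=0$ and $r=2(\varepsilon+\tau)/\ell$. It gives a monotone $\tau$-path that reaches an $\varepsilon$-critical point in at most $\lceil Q\rceil$ steps. For the converse, apply Lemma 4 with $\theta$ so close to $1$ that $\theta^3Q>\lceil Q\rceil-1$. □

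The formula involves only the negative curvature $\ell$ of the individual objectives. It also shows that nonmonotone line searches that stay in $\mathcal L$ do not reduce the worst-case number of steps.

## 5 Newton-type Methods

The upper bound in Theorem 5 uses complete knowledge of $F$ on a ball. We now show that second derivatives at the current point are asymptotically as good.

Let $p\ge2$, and assume that the $p$th derivative of each $F_j$ is $L_p$-Lipschitz continuous, with $L_p>0$. In Algorithm 1, take
$$M_j(s):=\sum_{q=1}^p\frac1{q!}\nabla^qF_j(x^k)[s]^q,\qquad \nu:=L_pr^p,\tag{9}$$
where $r$ is the largest number for which (4) and $\nu\le\varepsilon/4$ hold. Taylor's theorem gives (5). For $p=2$, this is a Newton-type method with unmodified Hessians.

**Theorem 6.** *Consider the problems that satisfy (A1) and (A2) and have $L_p$-Lipschitz continuous $p$th derivatives, where $p\ge2$.*

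*(a) Algorithm 1 with (9) generates a monotone $\tau$-path and stops after at most*
$$1+\frac{2\ell\Delta}{\varepsilon(\varepsilon+\tau)}+\frac{2(4L_p)^{1/p}\Delta}{\varepsilon^{(p+1)/p}}$$
*steps.*

*(b) Fix $\ell$, $\Delta$ and $L_p$, and let $\varepsilon\to0$ with $\tau=o(\varepsilon^{1/p})$. Then the algorithm takes at most $(1+o(1))Q$ steps, while some problems of this class have $N_\tau(F,x^0,\varepsilon)\ge(1-o(1))Q$.*

*Proof.* The number $\min\{(\varepsilon+\tau)/\ell,\,(\varepsilon/(4L_p))^{1/p}\}$ satisfies both conditions on $r$, so $r$ is at least this large. Since $\varepsilon-2\nu\ge\varepsilon/2$, item (a) follows from Theorem 3.

In item (b), (4) gives $r=o(\varepsilon^{1/p})$, and hence $\nu=o(\varepsilon)$. For small $\varepsilon$, (4) is therefore an equality, and $r=(1-o(1))\,2(\varepsilon+\tau)/\ell$. Since $Q\to\infty$, Theorem 3 gives the upper bound. For each fixed $\theta$, the problem of Lemma 4 has $\|\nabla^{p+1}F_j\|\le L_p$ once $\varepsilon$ is small. As $\theta<1$ is arbitrary, the lower bound follows. □

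For fixed $\ell$, $\Delta$ and $L_p$, the bound in (a) decreases from order $\varepsilon^{-2}$ to order $\varepsilon^{-(p+1)/p}$ as $\tau$ grows from $\varepsilon$ to $\varepsilon^{1/p}$. The latter is the order known for unrestricted regularization methods [1].

The subproblem in Step 3 may be nonconvex. For $\tau=0$, the Hessian modification used in [9] gives convex subproblems and keeps the optimal order in $\varepsilon$, provided that the shift is chosen as follows.

**Proposition 7.** *Assume (A1) and (A2), and let the Hessians be $L_2$-Lipschitz continuous. Set $r:=\min\{\varepsilon/(4\ell),\sqrt{\varepsilon/(4L_2)}\}$ and $\rho:=\varepsilon/(2r)$. While $\mu(x^k)>\varepsilon$, let $x^{k+1}:=x^k+s^k$, where $s^k$ solves*
$$\min_{\|s\|\le r}\ \max_j\ \langle\nabla F_j(x^k),s\rangle+\tfrac12\langle(\nabla^2F_j(x^k)+\rho I)s,s\rangle.$$
*The subproblems are strongly convex, the steps satisfy $f(x^k,s^k)<0$, and the path is monotone. It has at most $1+32\ell\Delta\varepsilon^{-2}+16\sqrt{L_2}\,\Delta\varepsilon^{-3/2}$ steps.*

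*Proof.* Since $\rho\ge2\ell$, the shifted Hessians are positive definite. The optimal value is negative, so $f(x^k,s^k)<0$. Since $L_2r\le\rho/2$,
$$F_j(x^{k+1})-F_j(x^k)\le-\frac\rho2\|s^k\|^2+\frac{L_2}6\|s^k\|^3\le-\frac\rho4\|s^k\|^2.$$
A step of length $r$ thus decreases every objective by at least $\varepsilon r/8$. For a shorter step, the optimality conditions give $\mu(x^{k+1})\le\rho r+L_2r^2/2\le\varepsilon$. By (A2), there are at most $1+8\Delta/(\varepsilon r)$ steps. □

## 6 Lower Bounds for Uniformly Smooth Problems

In Lemma 4, the gradients grow as $\varepsilon$ decreases, and the objectives are unbounded below outside $\mathcal L$. Neither feature is responsible for the order of the bound.

**Theorem 8.** *There are absolute constants $c>0$ and $K_0,K_1,\dots$ with the following property. For each $\varepsilon\in\,]0,c]$ and each case below, there is an infinitely differentiable problem with a compact level set and*
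$$\sup_x\|\nabla^qF_j(x)\|\le K_q\qquad\text{for all }j\text{ and all }q\ge0,$$
*for which the stated bound holds for every $\tau\in[0,c]$.*

*(a) $m=2$ and $n=3$. For every $\eta\in[0,1[$, every $\eta$-monotone $\tau$-path to an $\varepsilon$-critical point has at least $c(1-\eta)/(\varepsilon(\varepsilon+\tau))$ steps.*

*(b) $m=n=3$, and $N_\tau(F,x^0,\varepsilon)\ge c/(\varepsilon(\varepsilon+\tau))$.*

*(c) $m=2$, $n=O(\log(1/\varepsilon))$, and $N_\tau(F,x^0,\varepsilon)\ge c/(\varepsilon(\varepsilon+\tau))$.*

The dependence on the parameters is recovered by scaling. Replace $F$ by $\alpha F(\cdot/\beta)$, where $\alpha=\Delta/(2K_0)$ and $\beta^2=\alpha K_2/\ell$. The gradients are then $\ell$-Lipschitz continuous, and each objective varies by at most $\Delta$. The bounds become an absolute multiple of $Q$, or of $(1-\eta)Q$ in case (a), for $\varepsilon$ and $\tau$ below a small multiple of $\sqrt{\ell\Delta}$. Thus the complexity of steepest descent is optimal among descent-direction methods that stay in $\mathcal L$, up to a constant factor.

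Cases (b) and (c) also give the necessity of uphill steps. Suppose that a path in $\mathcal L$ solves one of these problems in $O(\varepsilon^{-3/2})$ steps, and let $\tau$ be the least nonnegative number for which (3) holds. Then $\tau$ is at least a constant multiple of $\sqrt\varepsilon$ for small $\varepsilon$. By Theorem 6(a), this order of slope is also sufficient.

### 6.1 A Helical Valley

Write $x=(w,z)\in\mathbb C\times\mathbb R$ and take $x^0=(1,0)$. Fix a smooth map $\chi:\mathbb C\to\mathbb C$, bounded together with all its derivatives, such that $\chi(w)=w$ for $|w|\le2$ and $|\chi(w)|\ge2$ otherwise. A radial truncation has these properties. Define
$$h(x):=e^{-iz}\chi(w)-1.$$
The zero set of $h$ is a helix. If $|h(x)|\le0.01$, then $0.99\le|w|\le1.01$, and for $s=(\omega,t)$ we have
$$Dh(x)s=e^{-iz}(\omega-iwt).\tag{10}$$

Fix also a smooth $G:\mathbb R\to[-1,1]$ with bounded derivatives, such that $G(0)=0$, $G'=-1/2$ on $[0,1]$, and $G>0$ outside $[0,2]$. Set
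$$\delta:=10^{-4},\qquad T:=\frac{\delta}{20\varepsilon},\qquad g(z):=\delta G(z/T).$$
For small $c$ we have $T\ge1$, so each derivative of $g$ is bounded independently of $\varepsilon$. Note that $g'=-10\varepsilon$ on $[0,T]$.

*Proof of Theorem 8(a).* Let $\varphi(v):=\operatorname{Re}((1-i)v)+9|v|^2$, and define
$$F_1:=-\varphi(h),\qquad F_2:=\varphi(h)+|h|^2+g(z).\tag{11}$$
These functions satisfy the required derivative bounds, and $F(x^0)=0$. On $\mathcal L$ we have $|h|^2+g\le-\varphi(h)\le0$. Hence
$$|h|\le0.01,\qquad-\delta\le F_1\le0,\qquad g(z)\le0.\tag{12}$$
In particular, $0\le z\le2T$ and $\mathcal L$ is compact.

For $x\in\mathcal L$, put $v:=h(x)$ and $b:=1-i+18\bar v$. Then $D\varphi(v)\xi=\operatorname{Re}(b\xi)$, and
$$|b|\le2,\qquad0.82\le\operatorname{Re}b\le1.18,\qquad|b(1+v)-(1-i)|\le1/4.$$

We first locate the $\varepsilon$-critical points. Suppose that $-1\le g'(z)\le0$. Let $\kappa:=|g'(z)|/2$ and $d:=(iw+\kappa e^{iz},1)$. By (10), $Dh(x)d=\kappa$. Therefore
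$$\langle\nabla F_1(x),d\rangle\le-0.82\kappa,\qquad\langle\nabla F_2(x),d\rangle\le1.2\kappa-2\kappa.$$
Since $\|d\|\le2$, it follows that
$$\mu(x)\ge|g'(z)|/5.\tag{13}$$
Thus every $\varepsilon$-critical point of $\mathcal L$ has $z>T$.

Next, consider a step $s=(\omega,t)$ from $x\in\mathcal L$ to $x'\in\mathcal L$. Call it *forward* if $t\ge0$, and assume that this is the case. Put
$$\xi:=h(x')-v,\qquad E:=e^{it}-1-it.$$
Since $w=e^{iz}(1+v)$ and $w+\omega=e^{i(z+t)}(1+v+\xi)$, we obtain
$$Dh(x)s=e^{it}\xi+(1+v)E,\qquad\|s\|\le|\xi|+3t.$$
Moreover, $F_1(x)-F_1(x')=\operatorname{Re}(b\xi)+9|\xi|^2$. Hence
$$R:=F_1(x)-F_1(x')+\langle\nabla F_1(x),s\rangle=9|\xi|^2-\operatorname{Re}\big(b\xi(e^{it}-1)\big)-\operatorname{Re}\big(b(1+v)E\big).$$

As $t\ge0$, the real and imaginary parts of $E$ are both nonpositive. This gives $-\operatorname{Re}((1-i)E)\ge|E|$, and so $-\operatorname{Re}(b(1+v)E)\ge3|E|/4$. Also $|e^{it}-1|^2=2(1-\cos t)\le2|E|$, so that
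$$|b\xi(e^{it}-1)|\le2|\xi|\sqrt{2|E|}\le8|\xi|^2+|E|/4.$$
Consequently, $R\ge|\xi|^2+|E|/2$.

We have $1-\cos t\ge t^2/5$ on $[0,\pi]$ and $t-\sin t\ge t/2$ for $t\ge\pi$. Therefore $|E|\ge\min\{t^2,t\}/5$. If $t\le1$, then $\|s\|^2\le91(|\xi|^2+t^2/10)\le91R$. If $t>1$, then $\|s\|\le4t\le40R$. A forward step of a $\tau$-path thus satisfies
$$\min\{\|s\|^2,\|s\|\}\le100\big(F_1(x)-F_1(x')+\tau\|s\|\big).\tag{14}$$
For $\tau\le1/200$, (12) and (14) exclude $\|s\|>1$, so the left-hand side of (14) equals $\|s\|^2$.

Sum (14) over the forward steps of an $\eta$-monotone $\tau$-path. Lemma 2 and (12) give
$$\sum_{\text{forward}}\|s^k\|^2\le\frac{100\delta}{1-\eta}+100\tau\sum_{\text{forward}}\|s^k\|.$$
If the path ends at a point with $z\ge Y>0$, its forward steps have total length at least $Y$. By Lemma 1,
$$N\ge\frac{(1-\eta)Y^2}{100(\delta+\tau Y)}.\tag{15}$$
Taking $Y=T$ completes the proof. □

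The same construction gives a hard problem that does not depend on $\varepsilon$, at the price of an unbounded level set.

**Corollary 9.** *For each $\alpha\in\,]0,1[$, there are a constant $c_\alpha>0$ and a problem with $m=2$ and $n=3$, bounded together with all its derivatives, with the following property. For all sufficiently small $\varepsilon$ and all $\eta\in[0,1[$, every $\eta$-monotone $0$-path to an $\varepsilon$-critical point has at least $c_\alpha(1-\eta)\varepsilon^{-2/(1+\alpha)}$ steps.*

*Proof.* In (11), take $g(z):=\delta((1+z)^{-\alpha}-1)$ for $z\ge0$. Extend it to a smooth function that is positive for $z<0$ and is bounded together with all its derivatives. The proofs of (12), (13) and (15) are unchanged. By (13), an $\varepsilon$-critical point of $\mathcal L$ satisfies $1+z\ge(\alpha\delta/(5\varepsilon))^{1/(1+\alpha)}$. Now apply (15) with $\tau=0$. □

*Proof of Theorem 8(b).* With $\zeta:=e^{2\pi i/3}$, define
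$$F_j:=\operatorname{Re}(\zeta^jh)+g(z),\qquad j=1,2,3.$$
The derivative bounds are clear. We use the inequality $\max_j\operatorname{Re}(\zeta^jv)\ge|v|/2$, valid for all $v\in\mathbb C$. On $\mathcal L$ it gives $|h|\le-2g\le2\delta$. Thus (10) applies, $0\le z\le2T$, and $\mathcal L$ is compact.

For $d:=(iw,1)$, we have $\langle\nabla F_j(x),d\rangle=g'(z)$ for all $j$, and $\|d\|\le2$. Every $\varepsilon$-critical point of $\mathcal L$ therefore has $z>T$, and any path to it has length at least $T$.

Let $\kappa:=2(\tau+\sup|g'|)$. This is at most an absolute multiple of $\varepsilon+\tau$, so $\kappa\le1/4$ for small $c$. By (3) and (10), each step $s=(\omega,t)$ of a $\tau$-path satisfies $|\omega-iwt|\le\kappa\|s\|$. Hence $0.99|t|\le|\omega|+\|s\|/4$, which implies $\|s\|\le3|\omega|$. It follows that
$$|w+\omega|^2-|w|^2=|\omega|^2+2\operatorname{Re}\big(\bar w(\omega-iwt)\big)\ge\|s\|^2/9-3\kappa\|s\|.$$
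The left-hand sides telescope, and $|w|\le1.01$ on $\mathcal L$. Therefore $\sum_k\|s^k\|^2\le1+27\kappa\sum_k\|s^k\|$. Lemma 1 gives $N\ge T^2/(1+27\kappa T)$, which is the required bound. □

### 6.2 A Valley on a Sphere

To treat two objectives and arbitrary $\tau$-paths, we place a long curve on a sphere. We use random frequencies, as in the Fourier features of [18].

**Lemma 10.** *Let $T\ge8$ and $n:=2\lfloor128\ln(8T)\rfloor+2$. There are a skew-symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$ and a unit vector $x^0$ such that $\gamma(t):=e^{tA}x^0$ satisfies*
$$\|\gamma(t)-\gamma(t')\|\ge1\quad\text{whenever }4\le|t-t'|\le T.\tag{16}$$

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^J$, where $J=n/2$. Let $x^0:=J^{-1/2}(1,\dots,1)$ and $A:=\operatorname{diag}(i\beta_1,\dots,i\beta_J)$, where the $\beta_l$ are independent and uniform on $[0,1]$. Then
$$\|\gamma(t)-\gamma(t')\|^2=2-2\phi(t-t'),\qquad\phi(t):=J^{-1}\sum_l\cos(\beta_lt).$$
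For $t\ge4$, the expectation of $\phi(t)$ is $(\sin t)/t\le1/4$. Hoeffding's inequality [11] states that an average of $J$ independent variables in $[-1,1]$ exceeds its mean by $a>0$ with probability at most $e^{-Ja^2/2}$. Hence $\phi(t)>3/8$ has probability at most $e^{-J/128}<1/(8T)$.

There are at most $8T$ multiples of $1/8$ in $[4,T]$. For some choice of the frequencies, $\phi\le3/8$ at all of them. Since $\phi$ is even and $1$-Lipschitz continuous, $\phi(t)\le1/2$ for $4\le|t|\le T$. □

*Proof of Theorem 8(c).* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $]-\infty,1/64]$ and vanishes on $[1/16,\infty[$. With $\gamma$ and $x^0$ as in Lemma 10, define
$$W(x):=\int_0^Te^{t/T}\psi(\|x-\gamma(t)\|^2)\,dt.$$
By (16), the parameters $t\in[0,T]$ with $\|x-\gamma(t)\|\le1/4$ lie in an interval of length $4$. Hence $0\le W\le4e$, and each derivative of $W$ is bounded independently of $T$ and $n$. Here we use that derivative bounds for radial functions do not depend on the dimension: by polarization it suffices to differentiate along lines, and a line and the center lie in a plane. Since $\|\gamma'\|\le1$, we also have $W(x^0)\ge1/8$.

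Skew-symmetry gives $\langle x-\gamma,Ax\rangle=\langle x-\gamma,A\gamma\rangle$. Therefore
$$\big\langle\nabla_x[\psi(\|x-\gamma(t)\|^2)],Ax\big\rangle=-\frac d{dt}\psi(\|x-\gamma(t)\|^2).$$
Integrating by parts, we obtain
$$\langle\nabla W(x),Ax\rangle=\frac{W(x)}T+\psi(\|x-\gamma(0)\|^2)-e\,\psi(\|x-\gamma(T)\|^2).\tag{17}$$

Choose an absolute constant $\delta\in\,]0,10^{-4}]$ with $\delta\sup\|\nabla W\|\le1/8$. Set $T:=\delta/(50\varepsilon)$, which is at least $8$ for small $c$. Define
$$F_1(x):=e^{-\|x\|^2},\qquad F_2(x):=-F_1(x)-\delta W(x).$$
These functions satisfy the required derivative bounds, and $n=O(\log(1/\varepsilon))$.

If $x\in\mathcal L$, then $\|x\|\ge1$ and
$$0\le F_1(x^0)-F_1(x)\le\delta\big(W(x)-W(x^0)\big).$$
Thus $W(x)\ge1/8$. It follows that $x$ is at distance less than $1/4$ from $\gamma([0,T])$, and that $\|x\|\le5/4$. The same inequality now gives $e^{-2}(\|x\|^2-1)\le4e\delta$. Consequently, $\mathcal L$ is compact and
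$$1\le\|x\|^2\le1+1/64\quad\text{on }\mathcal L.\tag{18}$$

Let $x\in\mathcal L$ satisfy $\|x-\gamma(T)\|\ge1/4$. For $\lambda\in[0,1]$, put
$$v:=(1-\lambda)\nabla F_1(x)+\lambda\nabla F_2(x)=(1-2\lambda)\nabla F_1(x)-\lambda\delta\nabla W(x).$$
By (18), $\|\nabla F_1(x)\|\ge2/3$, so $\|v\|\ge1/4$ if $\lambda\le1/4$. If $\lambda\ge1/4$, then $\langle\nabla F_1(x),Ax\rangle=0$ and (17) give $-\langle v,Ax\rangle\ge\delta/(32T)$. In both cases $\|v\|\ge\delta/(40T)>\varepsilon$. Every $\varepsilon$-critical point of $\mathcal L$ is therefore at distance less than $1/4$ from $\gamma(T)$.

Consider a $\tau$-path to such a point, with $\tau\le1/24$. The slope condition for $F_1$ and (18) give $2\langle x^k,s^k\rangle\ge-3\tau\|s^k\|$. Hence
$$\|s^k\|^2\le\|x^{k+1}\|^2-\|x^k\|^2+3\tau\|s^k\|.$$
Writing $S:=\sum_k\|s^k\|$ and using (18), we deduce that
$$\|s^k\|<1/4\ \text{ for all }k,\qquad\sum_k\|s^k\|^2\le1/64+3\tau S.\tag{19}$$

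Choose $t_k\in[0,T]$ with $\|x^k-\gamma(t_k)\|<1/4$, $t_0=0$ and $t_N=T$. Divide the path into consecutive blocks, closing each block as soon as its length reaches $1/4$. There are at most $4S+1$ blocks, and each has length less than $1/2$ by (19). The points $\gamma(t_k)$ associated with the two ends of a block are thus at distance less than $1$. By (16), their parameters differ by less than $4$. Hence $T\le4(4S+1)$, which gives $S\ge T/32$.

Finally, Lemma 1 and (19) yield
$$N\ge\frac{(T/32)^2}{1/64+3\tau T/32},$$
which is at least an absolute multiple of $1/(\varepsilon(\varepsilon+\tau))$. □

## 7 Final Remarks

For weakly convex objectives, we have determined exactly how many steps of bounded slope are needed, in the worst case, to reach an approximate Pareto critical point within the initial level set. With descent directions, higher derivatives cannot lower the exponent $2$ once there are two objectives. The obstruction comes from the negative curvature of individual objectives, and it is compatible with the fast local rates proved in [5, 9] under convexity.

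Theorem 6 shows one way around the obstruction: allow steps that start slightly uphill but end at a point where every objective has decreased. Curvilinear searches and methods that leave the initial level set are not covered by our lower bounds. Our upper bounds count steps and do not include the cost of the subproblems.

One question about the dimension remains open. We do not know whether the logarithmic dimension in Theorem 8(c) can be replaced by a constant. Cases (a) and (b) show that it can for $\eta$-monotone paths, and for three objectives.
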